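# Repeated Regularization of Singular Smooth Equations: Termination and the Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov regularize a singular solution of $F(x)=0$ by passing to the square system $F(x)+PF'(x)p=0$, where $P$ annihilates the Jacobian at the solution. One such step succeeds only under a second-order condition. We study what happens when the step is repeated, for infinitely differentiable $F$.

We first take constant matrices $P$, which presupposes that the ranges of the successive Jacobians at the solution are known. With random $P$ and $p$, the process almost surely reaches a regular system whenever some choice of the parameters does. This happens, in particular, at every isolated real solution of an analytic system. For $n$ polynomials of degree at most $d$, it then takes at most $n(d-1)$ steps. This bound is attained at a solution of multiplicity $d^n$. With one fixed direction $p$, the process can fail at a solution of multiplicity four.

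We then let $P$ depend on $x$, so that only ranks are needed. At a solution $\bar x$ of corank $c$ with $\|x-\bar x\|^\theta=O(\|F(x)\|)$, the random process almost surely takes at most $c(\theta-1)$ steps. Finally, for analytic systems and solutions of finite multiplicity, a step with a projector lowers the multiplicity for almost every $p$.

**Key words.** nonlinear equations, singular solution, regularization, deflation, error bound, multiplicity.

**AMS subject classifications.** 65H10, 47J07, 90C30

## 1. Introduction

This paper concerns solutions of nonlinear equations that are still singular after they have been regularized once.

Let $F$ be an infinitely differentiable mapping from a neighborhood of $\bar x\in\mathbf R^n$ to $\mathbf R^n$, and suppose that

$$F(\bar x)=0,\qquad c:=\dim\ker F'(\bar x)\ge1. \tag{1.1}$$

To restore fast convergence of Newton's method, Izmailov and Solodov [9], building on [10], replace the equation $F(x)=0$ by

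$$F(x)+PF'(x)p=0,\qquad\text{where } PF'(\bar x)=0. \tag{1.2}$$

The direction $p$ is typically chosen at random. The point $\bar x$ solves (1.2), and the new Jacobian there is $F'(\bar x)+PF''(\bar x)[p]$. Nonsingularity of this matrix has to be assumed, and it fails already for $F(x)=x^3$.

However, (1.2) is again a system of $n$ equations in $n$ unknowns, so the step can be repeated:

$$\Phi_0=F,\qquad \Phi_k(x)=\Phi_{k-1}(x)+P_k\Phi_{k-1}'(x)p^k,\qquad P_k\Phi_{k-1}'(\bar x)=0. \tag{1.3}$$

Let $N$ be the first $k$ for which $\Phi_k'(\bar x)$ is nonsingular, with $N=\infty$ if there is none. *When is $N$ finite, and how large can it be?* The difficulty is that every step overwrites the equations. The old equations do not follow from the new ones, and it is not even clear that an isolated solution stays isolated.

Recursions of this kind appear in the $p$-factor Newton method [14, 1], with projectors and one fixed direction. There, nonsingularity of the final matrix is secured by a hypothesis, called $p$-regularity. A similar device is used in index reduction for descriptor systems [12].

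Termination theorems are available for deflation, which keeps the old equations and appends new ones [11, 4, 8, 7]. At an isolated complex solution, the number of deflation steps is less than the multiplicity [11] and at most the depth [4, 7]. For $n$ polynomials of degree $d$, both bounds can equal $d^n-1$, and the system grows at every step.

The work closest to ours is that of Cheng, Dou and Wen [3, Theorem 9]. They show that an isolated complex zero of a polynomial system is a regular zero of some square system formed from constant linear combinations of derivatives of the equations. Thus the existence of such a system is known. Their construction keeps the original equations and selects derivatives by inspecting the Taylor expansion at the solution. It does not address the recursion (1.3).

We prove the following for constant $P_k$.

- For any given directions, random matrices $P_k$ almost surely give the same Jacobian kernels as keeping all the equations. No other choice does better (Theorem 2.3).
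- There is an index $\nu\le\infty$, depending only on $F$ and $\bar x$, such that $N\ge\nu$ for every choice of the parameters. For random parameters, $N\le\nu+c-1$ almost surely (Theorem 3.2).
- The index is finite whenever, for some $C>0$ and $\theta\geq 1$,
$$\|x-\bar x\|^\theta\le C\|F(x)\|\quad\text{for all $x$ near }\bar x. \tag{1.4}$$
For random parameters we then have $N\le\theta+c-2$ almost surely (Corollary 3.4).
- For polynomials of degree at most $d$ with $\nu<\infty$, random parameters give $N\le n(d-1)$ almost surely, and this is sharp (Theorem 3.6 and Example 4.1).

Constant matrices require the subspaces $\operatorname{im}\Phi_{k-1}'(\bar x)$ to be known exactly, as in the constant-operator setting of [9]. Deflation needs only ranks, so the bound $n(d-1)$ is not a comparison of computational costs. In Section 5 we remove this requirement by letting $P_k$ depend on $x$. The system stays square, and the random process still terminates under (1.4), but the bound $n(d-1)$ is lost.

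We now fix the notation. From here on $\bar x=0$. Let $\Pi_k$ be the orthogonal projector onto $(\operatorname{im}\Phi_{k-1}'(0))^\perp$. The matrices allowed in (1.3) are exactly those of the form $P_k=R_k\Pi_k$ with $R_k\in\mathbf R^{n\times n}$. By *random* parameters we mean that the entries of all $R_k$ and $p^k$ are independent standard Gaussian variables. The exceptional sets below are Borel sets, so Fubini's theorem lets us verify almost sure statements one step at a time. For a scalar function $u$, we write $u'$ for its gradient and $\partial_pu=\langle u',p\rangle$. The standard basis of $\mathbf R^n$ is $e^1,\dots,e^n$.

## 2. The Effect of Keeping the System Square

We compare (1.3) with a process in which no equation is discarded. Let $\mathcal F$ be the space of germs at $0$ of smooth real functions vanishing at $0$. For a subspace $A\subset\mathcal F$, define

$$G(A)=\{u'(0)\mid u\in A\},\qquad A^0=\{u\in A\mid u'(0)=0\},\qquad T_pA=A+\partial_pA^0.$$

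Then $T_pA$ is a subspace of $\mathcal F$ containing $A$, and $T_p$ preserves inclusions. Let $U$ be the span of the components of $F$, and put

$$U_0=U,\qquad U_k=T_{p^k}U_{k-1}.$$

The following observation is used in all the main proofs of Sections 2 and 3.

**Lemma 2.1.** *Let $A,B\subset\mathcal F$ be subspaces with $G(B)=G(A\cap B)$. Then $G(A+B)=G(A)$ and $(A+B)^0=A^0+B^0$.*

*Proof.* The first equality holds because $G(B)\subset G(A)$. Let $a\in A$, $b\in B$ and $(a+b)'(0)=0$. Choose $s\in A\cap B$ with $s'(0)=b'(0)$. Then $a+b=(a+s)+(b-s)\in A^0+B^0$. The reverse inclusion is clear. $\square$

We next show that $n$ random elements of a space behave like the whole space, not only at present but at all later steps.

**Lemma 2.2.** *Let $B\subset\mathcal F$ be finite-dimensional, and fix $q^1,\dots,q^m\in\mathbf R^n$. For a subspace $A\subset B$, write $A_0=A$ and $A_j=T_{q^j}A_{j-1}$. Then for almost every $(u_1,\dots,u_n)\in B^n$, the space $A=\operatorname{span}\{u_1,\dots,u_n\}$ satisfies*

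$$G(A_j)=G(B_j),\qquad j=0,\dots,m. \tag{2.1}$$

*Proof.* Call a subspace $A\subset B$ deficient if (2.1) fails. In that case, let $j$ be the first index of failure and put $\varphi(A)=\dim G(A_j)$. Then $0\le\varphi(A)\le n-1$.

Let $A$ be deficient, and let $C,D$ be subspaces between $A$ and $B$. For $i<j$, the spaces $A_i$, $C_i$, $D_i$ and $B_i$ have the same gradient space, and $A_i\subset C_i\cap D_i$. Lemma 2.1 gives $(C_i+D_i)^0=C_i^0+D_i^0$. By induction on $i$,

$$(C+D)_i=C_i+D_i,\qquad i\le j.$$

It follows that

$$L=\{u\in B\mid G((A+\mathbf Ru)_j)=G(A_j)\}$$

is a subspace, and that $G((A+L)_j)=G(A_j)$. Hence $L\ne B$.

Take $u\in B\setminus L$. If $A+\mathbf Ru$ is deficient, its first index of failure is at least $j$, and so $\varphi(A+\mathbf Ru)>\varphi(A)$.

Now start from $\{0\}$ and adjoin $u_1,\dots,u_n$ in turn. A space that is not deficient remains so when enlarged within $B$. If the final space were deficient, then, outside a null set, $\varphi$ would have increased $n$ times. This is impossible. $\square$

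**Theorem 2.3.** *Fix any directions $p^1,p^2,\dots$. For every choice of the matrices in (1.3),*

$$\ker\Phi_k'(0)\supset G(U_k)^\perp,\qquad k=0,1,\dots$$

*For random $R_1,R_2,\dots$, equality holds for all $k$ almost surely.*

*Proof.* Let $V_k$ be the span of the components of $\Phi_k$, so that $\ker\Phi_k'(0)=G(V_k)^\perp$. The components of $\Pi_k\Phi_{k-1}$ span $V_{k-1}^0$. Therefore $V_k\subset T_{p^k}V_{k-1}$, and by induction $V_k\subset U_k$. This proves the inclusion.

Fix $m\ge k\ge1$ and $R_1,\dots,R_{k-1}$, and let $B=T_{p^k}V_{k-1}$. The linear map

$$(Q,R)\mapsto Q\Phi_{k-1}+R\,\Pi_k\Phi_{k-1}'p^k$$

sends pairs of $n\times n$ matrices onto $B^n$. Apply Lemma 2.2 with the directions $p^{k+1},\dots,p^m$. Its conclusion holds for the image of almost every pair $(Q,R)$. Hence there is an invertible $Q$ such that it holds for almost every $R$.

Multiplication by $Q^{-1}$ does not change the span of the components. Thus, for almost every $R_k=Q^{-1}R$,

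$$G(T_{p^m}\cdots T_{p^{k+1}}V_k)=G(T_{p^m}\cdots T_{p^k}V_{k-1}).$$

Combining these equalities for $k=1,\dots,m$ gives $G(V_m)=G(U_m)$ almost surely. $\square$

For random matrices, therefore, $N$ is almost surely the first $k$ with $G(U_k)=\mathbf R^n$.

## 3. Termination and the Number of Steps

To obtain a quantity independent of the directions, we differentiate in all directions at once. Put

$$TA=A+\sum_{i=1}^n\partial_{e^i}A^0,$$

and call $A$ *stable* if $TA=A$. The smallest stable space containing $A$ is $\bar A=\bigcup_kT^kA$. We write $\rho(A)=\dim G(\bar A)$.

**Definition 3.1.** *The index $\nu$ of the solution is the least $k$ with $G(T^kU)=\mathbf R^n$. If there is no such $k$, then $\nu=\infty$.*

Using only one direction per step costs at most $c-1$ additional steps in total.

**Theorem 3.2.** *For every choice of the parameters in (1.3), $N\ge\nu$. For random parameters, almost surely*

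$$N\le\nu+c-1.$$

*In particular, if some choice of the parameters makes (1.3) terminate, then the random choice does so almost surely.*

*Proof.* The lower bound follows from Theorem 2.3 and $U_k\subset T^kU$. For the upper bound, assume $\nu<\infty$.

For a finite set $S=\{i_1<\dots<i_k\}$ of positive integers, put

$$U_S=T_{p^{i_k}}\cdots T_{p^{i_1}}U.$$

Then $U_S\subset U_{S'}$ whenever $S\subset S'$.

There is a number $r_k$, depending only on $k=|S|$, such that $\dim G(U_S)=r_k$ almost surely. To see this, suppose that outside a proper algebraic set of directions, $U_S$ is spanned by finitely many combinations of partial derivatives of $F$ whose coefficients are polynomial in the directions. Their gradients at $0$ form a polynomial matrix, whose rank is constant outside a proper algebraic set. There, Cramer's rule gives a spanning set of the same kind for $U_S^0$, and hence for the next space. The assertion follows by induction.

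Almost surely, these dimensions are attained for all $S$, every tail of the sequence $\{p^j\}$ spans $\mathbf R^n$, and equality holds in Theorem 2.3. Fix such an outcome and define

$$Z_k=\sum_{|S|=k}U_S.$$

Then $Z_k\subset Z_{k+1}$ and $Z_1=TU$. Call a step $k\ge1$ *idle* if $r_k=r_{k-1}$. We claim that for an idle step,

$$\dim G(Z_k)=r_k,\qquad TZ_k\subset Z_{k+1}. \tag{3.1}$$

List the $k$-element sets in order of increasing sum of their elements. Every set $S$ after the first shares $k-1$ elements with an earlier set $S'$. The space $U_{S\cap S'}$ lies in both $U_S$ and $U_{S'}$. Since the step is idle, its gradient space is all of $G(U_S)$. So Lemma 2.1 applies each time the next $U_S$ is added to the sum of the earlier ones. We obtain

$$G(Z_k)=G(U_k),\qquad Z_k^0=\sum_{|S|=k}U_S^0.$$

For $j>\max S$, we have $\partial_{p^j}U_S^0\subset U_{S\cup\{j\}}\subset Z_{k+1}$. These $p^j$ span $\mathbf R^n$, and (3.1) follows.

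Let $k_1<\dots<k_m$ be idle steps not exceeding $N$. We have $TU\subset Z_{k_1}$, and (3.1) gives $TZ_{k_i}\subset Z_{k_{i+1}}$. Hence $T^mU\subset Z_{k_m}$, and

$$\dim G(T^mU)\le r_{k_m}=r_{k_m-1}<n.$$

Thus $m\le\nu-1$. Since $r_0=n-c$, at most $c$ steps are not idle. This proves the bound. $\square$

We now relate the index to the geometry of the equation.

**Lemma 3.3.** *Let $A\subset\mathcal F$ be a subspace and let $r=\dim G(T^kA)<n$. There is a smooth manifold $M$ through $0$, of dimension $n-r$, on which every $u\in A$ is $O(\|x\|^{k+2})$.*

*If $A$ consists of analytic germs and $\rho(A)<n$, then its elements vanish near $0$ on an analytic manifold of dimension $n-\rho(A)$, and on the complexification of that manifold.*

*Proof.* Choose $f_1,\dots,f_r\in T^kA$ with independent gradients at $0$, so that for each $j\le k$ the gradients of those lying in $T^jA$ span $G(T^jA)$. Let

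$$M=\{x\mid f_1(x)=\dots=f_r(x)=0\}.$$

Every element of $T^jA$ agrees on $M$ with some $h\in(T^jA)^0$. For $j=k$, this shows that it is $O(\|x\|^2)$ on $M$.

Suppose that $j<k$ and that all elements of $T^{j+1}A$ are $O(\|x\|^a)$ on $M$. The partial derivatives of $h$ belong to $T^{j+1}A$. Integrating along the rays of a local parametrization of $M$ gives $h=O(\|x\|^{a+1})$ on $M$. Downward induction on $j$ proves the first assertion.

In the analytic case, the same $f_i$ serve for all large $k$. The elements of $A$ then vanish to infinite order on the analytic manifold $M$, and hence vanish identically on it and on its complexification. $\square$

**Corollary 3.4.** *If (1.4) holds, then $\nu\le\theta-1$, and for random parameters $N\le\theta+c-2$ almost surely. If $F$ is analytic and the solution is isolated in $\mathbf R^n$, then $\nu<\infty$.*

*Proof.* For every $k<\nu$, Lemma 3.3 with $A=U$ and (1.4) give $k+2\le\theta$. Now apply Theorem 3.2. The last assertion follows from the second part of Lemma 3.3. $\square$

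In particular, under the square-root error bound $\theta=2$, which is the type used for identification in [9], at most $c$ steps are needed.

The solution need not be isolated for the process to terminate. In the analytic case, failure forces $F$ to map an affine subspace into a linear subspace of smaller dimension.

**Proposition 3.5.** *Let $F$ be analytic and $\nu=\infty$. There is a subspace $L\subset\mathbf R^n$ such that $\dim F'(0)L<\dim L$ and $F(\xi)\in F'(0)L$ for all small $\xi\in L$.*

*Proof.* Put

$$W=\bar U^0,\qquad Z=TW\subset\bar U,\qquad L=G(Z)^\perp.$$

The nonzero subspace $G(\bar U)^\perp$ lies in $L\cap\ker F'(0)$. This gives the inequality of dimensions.

Let $\xi\in L$ and $w\in W$. For every $q$, we have $\partial_qw\in Z$, and so

$$\partial_q\partial_\xi w(0)=\partial_\xi\partial_qw(0)=0.$$

Hence $\partial_\xi w\in W$. Consequently $\partial_\xi\partial_qw=\partial_q\partial_\xi w\in Z$, and thus $\partial_\xi Z\subset Z$. All derivatives along $L$ of an element of $Z$ therefore vanish at $0$. By analyticity, the elements of $Z$ vanish on $L$ near $0$.

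Let $\lambda\perp F'(0)L$ and $u=\langle\lambda,F\rangle$. Then $u'(0)\in L^\perp=G(Z)$, so $u$ differs from an element of $Z$ by an element of $W\subset Z$. Hence $u$ vanishes on $L$ near $0$. $\square$

For polynomial systems, the exponent $\theta$ can be exponentially large in $n$. The number of steps cannot.

**Theorem 3.6.** *Let the components of $F$ be polynomials of degree at most $d$, and let the parameters be random.*

*(a) If $\nu<\infty$, in particular if the solution is isolated in $\mathbf R^n$, then $N\le n(d-1)$ almost surely.*

*(b) If the solution is isolated in $\mathbf C^n$ and $d_i=\deg F_i$, then $N\le\sum_{i=1}^n(d_i-1)$ almost surely.*

*Proof.* For a subspace $A\subset\mathcal F$, consider the stable spaces $Z\supset A$ with $G(Z)=G(\bar A)$. They all contain $\bar A$, so by Lemma 2.1 the sum of two of them is again one of them. Their union $H(A)$ is therefore a stable subspace with $G(H(A))=G(\bar A)$. By its definition,

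$$u\notin H(A)\quad\Longrightarrow\quad\rho(A+\mathbf Ru)>\rho(A). \tag{3.2}$$

For a space $A$ of polynomials of degree at most $d$, let $A[\delta]$ consist of its elements of degree at most $\delta$. Define

$$\psi(A)=\sum_{\delta=1}^{d-1}\rho(A[\delta])\le n(d-1).$$

We claim that if $G(A)\ne G(\bar A)$, then $\psi(T_pA)>\psi(A)$ for all $p$ outside a proper subspace.

Suppose first that

$$\partial_qA[\delta]^0\subset H(A[\delta-1])\qquad\text{for all } q\in\mathbf R^n,\ \ \delta=2,\dots,d. \tag{3.3}$$

We show by induction that $G(\overline{A[\delta]})=G(A[\delta])$. For $\delta=1$ this holds because $A[1]^0=\{0\}$. For the inductive step, let $B=H(A[\delta-1])$. Then

$$G(B)=G(A[\delta-1])\subset G(A[\delta]\cap B).$$

By Lemma 2.1, the space $Z=A[\delta]+B$ satisfies $G(Z)=G(A[\delta])$ and $Z^0=A[\delta]^0+B^0$. By (3.3) and the stability of $B$, the space $Z$ is stable. This completes the induction. Taking $\delta=d$ gives $G(A)=G(\bar A)$, contrary to the hypothesis of the claim.

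So (3.3) fails. There are $\delta$ and $u\in A[\delta]^0$ such that the directions $p$ with $\partial_pu\in H(A[\delta-1])$ form a proper subspace. For any other $p$, we have $\partial_pu\in(T_pA)[\delta-1]$. By (3.2), the term of $\psi$ with index $\delta-1$ increases. No term decreases, and the claim is proved.

If $\nu<\infty$, then $G(\bar U_k)=\mathbf R^n$ for all $k$. Almost surely, therefore, $\psi(U_k)$ increases at every step until $G(U_k)=\mathbf R^n$. Theorem 2.3 gives

$$N\le n(d-1)-\psi(U)=\sum_{\delta=1}^{d-1}\bigl(n-\rho(U[\delta])\bigr). \tag{3.4}$$

This proves (a).

For (b), let $j$ be the number of components of degree at most $\delta$. If $\rho(U[\delta])<j$, then by Lemma 3.3 these components vanish on a complex manifold through $0$ of dimension greater than $n-j$. The other $n-j$ equations cannot cut this manifold down to an isolated point. Hence $\rho(U[\delta])\ge j$, and (3.4) yields

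$$N\le\sum_{\delta=1}^{d-1}\#\{i\mid d_i>\delta\}=\sum_{i=1}^n(d_i-1).\qquad\square$$

## 4. Sharpness and the Choice of Parameters

The first two examples show that the bounds are attained. The second and third show that the two simplest choices of parameters, projectors and a single direction, can fail. The last illustrates a nonisolated solution.

**Example 4.1.** Let $d_i\ge2$ and

$$F(x)=(x_1^{d_1},\ x_1-x_2^{d_2},\ \dots,\ x_{n-1}-x_n^{d_n}).$$

On the curve defined by the last $n-1$ equations, the first component equals $x_n^\mu$, where $\mu=d_1\cdots d_n$. So $c=1$, the multiplicity is $\mu$, and the depth is $\mu-1$.

Each application of $T$ adjoins one monomial to $U$, in the order

$$x_1^{d_1-1},\dots,x_1,\quad x_2^{d_2-1},\dots,x_2,\quad\dots,\quad x_n^{d_n-1},\dots,x_n.$$

Indeed, at each stage $(T^kU)^0$ is spanned by $x_1^{d_1}$, the nonlinear monomials adjoined so far, and the monomials $x_{j+1}^{d_{j+1}}=x_j-F_{j+1}$ for which $x_j$ has been adjoined. The gradient $e^n$ appears only at the last stage.

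Thus $\nu=\sum_i(d_i-1)$. Both bounds of Theorem 3.6 are sharp, and no choice of the parameters improves on them here.

**Example 4.2.** Let $n\ge2$ and $F(x)=(\|x\|^2,0,\dots,0)$. Then $c=n$, $\nu=1$, and (1.4) holds with $\theta=2$. We have

$$U_k=\operatorname{span}\{\|x\|^2,\langle p^1,x\rangle,\dots,\langle p^k,x\rangle\}.$$

So $N=n$ almost surely, and the upper bounds of Theorem 3.2 and Corollary 3.4 are attained.

Suppose instead that $P_1$ is a projector with kernel $\operatorname{im}F'(0)$, that is, the identity. For $p^1\ne0$,

$$\Phi_1(x)=(\|x\|^2+2\langle p^1,x\rangle,0,\dots,0).$$

The solution is no longer isolated, and $P_k\Phi_1\equiv0$ for every admissible $P_k$. The process never terminates.

**Example 4.3.** Let

$$F(x)=\bigl(x_1+x_2^2,\ \ x_1^2+x_1x_2^2+\tfrac16x_2^4\bigr).$$

On the curve $F_1=0$ we have $F_2=x_2^4/6$, so the solution is isolated and has multiplicity four. We show that if $p^k=p$ for all $k$, then $N=\infty$, whatever $p$ and the matrices $P_k$ are.

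For a polynomial $u$, put

$$\hat u(s)=\sum_{k\ge0}s^k(\partial_p^ku)'(0).$$

If $u$ is homogeneous of degree $j\geq1$, then $\hat u(s)=(j-1)!\,u'(sp)$. Hence

$$\hat F_1(s)=F_1'(sp),\qquad \hat F_2(s)=(F_1^2)'(sp).$$

Both are orthogonal to $(-2sp_2,1)$ for all $s$. Let $Z$ be the space of polynomials in $\mathcal F$ with this orthogonality property. For $u\in Z^0$, we have $\hat u(s)=s\,\widehat{\partial_pu}(s)$, so $T_pZ=Z$. Thus $U_k\subset Z$ for all $k$. Setting $s=0$ shows that $e^2\perp G(U_k)$, and Theorem 2.3 gives $N=\infty$.

On the other hand, take $p^1=p$ and $p^2=q$. The function

$$h=\partial_pF_2-2p_1F_1=-p_1x_2^2+2p_2x_1x_2+\tfrac23p_2x_2^3$$

belongs to $U_1^0$, and $\partial_{e^2}\partial_qh(0)=2(p_2q_1-p_1q_2)$. So any two nonparallel directions give $N=2$ for almost all $R_1,R_2$.

**Example 4.4.** Let $f=x_1-x_2^2$ and $F=(f,f^2)$. The solutions form a parabola, and $\det F'\equiv0$. Nevertheless, $TU=\operatorname{span}\{f,f^2,x_2f\}$ and $x_2\in T^2U$. Hence $\nu=2$, and $N=2$ almost surely.

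## 5. Some Further Choices of the Operator

The general form of the regularization in [9, (2.1)] allows $P$ to depend on $x$. We use this freedom to dispense with exact knowledge of $\operatorname{im}F'(0)$.

Let $J$ index a set of $n-c$ columns of $F'(0)$ that are linearly independent. Let $\Pi(x)$ be the orthogonal projector onto the orthogonal complement of the corresponding columns of $F'(x)$. It is smooth near $0$, it is analytic if $F$ is, and $\ker\Pi(0)=\operatorname{im}F'(0)$. Its construction requires only the index set $J$.

### 5.1. Projectors with a Random Factor

Consider the step

$$\Phi(x)=F(x)+R\,\Pi(x)F'(x)p. \tag{5.1}$$

We repeat it with a new $J$, $R$ and $p$ each time, choosing $J$ before $R$ and $p$ are drawn. We keep the notation $\Phi_k$ and $N$.

**Theorem 5.1.** *Suppose that (1.4) holds and that the parameters in (5.1) are random. Almost surely, every $\Phi_k$ satisfies (1.4) with the same $\theta$ and some constant, and*

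$$N\le c(\theta-1).$$

*Consequently, Newton's method for the square system $\Phi_N(x)=0$ converges locally quadratically to the solution.*

*Proof.* Put $h(x)=\Pi(x)F'(x)p$ and $\Psi=(F,h)$. We first show that for each $p$ and almost every $R$, there is $\gamma>0$ such that

$$\gamma\|\Psi(x)\|\le\|\Phi(x)\|\le\gamma^{-1}\|\Psi(x)\|\quad\text{near }0. \tag{5.2}$$

This is a real analogue of the construction of reductions of ideals [13]. Only the left inequality needs proof.

Let $\Lambda$ be the set of limit points of $\Psi(x)/\|\Psi(x)\|$ as $x\to0$. By (1.4), $\Psi$ differs from its Taylor polynomial $\tilde\Psi$ of degree $\lfloor\theta\rfloor$ by $o(\|\Psi\|)$. So $\tilde\Psi$ gives the same set $\Lambda$.

The graph $\Gamma$ of $\tilde\Psi/\|\tilde\Psi\|$ over a small punctured ball is semialgebraic of dimension $n$, and $\{0\}\times\Lambda\subset\bar\Gamma\setminus\Gamma$. For a nonempty semialgebraic set, $\dim(\bar\Gamma\setminus\Gamma)<\dim\Gamma$ [2, Section 2.8]. Hence the semialgebraic set $\Lambda$ has dimension at most $n-1$.

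If (5.2) fails, then $a+Rb=0$ for some $(a,b)\in\Lambda$. Necessarily $b\ne0$, so this equation confines $R$ to an affine subspace of codimension $n$. The exceptional matrices therefore form a set of dimension at most $n^2-1$. This proves (5.2), and with it the preservation of (1.4).

For a smooth mapping $\Theta$ with $\Theta(0)=0$ and $\ker\Theta'(0)\ne\{0\}$, let $\omega(\Theta)$ be the largest integer $m$ such that $\Theta=O(\|x\|^m)$ on some smooth manifold through $0$ of dimension $\dim\ker\Theta'(0)$. Under (1.4), we have $2\le\omega\le\theta$. By (5.2),

$$\ker\Phi'(0)=\ker\Psi'(0)\subset\ker F'(0),$$

and $\omega(\Phi)=\omega(\Psi)$ if this kernel is nonzero. We claim that for almost every $p$, either the kernel becomes smaller or $\omega(\Psi)<\omega(F)$.

Let $m=\omega(F)$. Choose a set $I$ of rows such that the $(I,J)$ block of $F'(0)$ is nonsingular. The manifold $M=\{x\mid F_I(x)=0\}$ is a graph $x=\xi(z)$ over the coordinates $z=(x_j)_{j\notin J}$.

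Let $M'$ be any $c$-dimensional manifold through $0$ on which $F=O(\|x\|^m)$. It is tangent to $\ker F'(0)$, so it is also a graph $x=\xi_1(z)$. From $F_I(\xi_1(z))=O(\|z\|^m)$ we get $\xi_1(z)-\xi(z)=O(\|z\|^m)$. Thus any smooth mapping that is $O(\|x\|^m)$ on $M'$ is also $O(\|x\|^m)$ on $M$. In particular, by maximality of $m$,

$$F(\xi(z))=g(z)+O(\|z\|^{m+1}),$$

where $g\not\equiv0$ is a homogeneous polynomial mapping of degree $m$ and $g_I\equiv0$.

Let $q=(p_j)_{j\notin J}$. The vector $\xi'(z)q-p$ is supported on $J$, so it is annihilated by $\Pi F'$. Therefore

$$h(\xi(z))=\Pi(\xi(z))\,(F\circ\xi)'(z)q=\Pi(0)g'(z)q+O(\|z\|^m). \tag{5.3}$$

The operator $\Pi(0)$ is injective on vectors whose $I$-components vanish, and $g'(\cdot)q\not\equiv0$ for almost every $q$. For such $q$, the mapping $h$ is not $O(\|x\|^m)$ on $M$, and hence not on any $M'$. This proves the claim.

So at most $\lfloor\theta\rfloor-1$ steps start from each of the coranks $c,\dots,1$. $\square$

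By the Łojasiewicz inequality, Theorem 5.1 applies at every isolated real solution of an analytic system.

**Remark 5.1.** The index sets can be found from a nearby point $y\ne0$, by the identification technique of [5]. A minor of $\Phi_k'$ that vanishes at $0$ is $O(\|\Phi_k(y)\|^{1/\theta})$ at $y$. The other minors are bounded away from zero. For $y$ close enough to $0$, the threshold $-1/\log\|\Phi_k(y)\|$ separates the two groups, without knowledge of $\theta$.

**Remark 5.2.** By (5.3), $\Psi=O(\|x\|^{m-1})$ on $M$. So, almost surely, a step with $\omega\ge3$ preserves the corank and lowers $\omega$ by exactly one. In Example 4.1 we have $\omega(F)=\mu$. The process (5.1) therefore takes $d_1\cdots d_n-1$ steps there, against $\sum_i(d_i-1)$ for constant matrices.

### 5.2. Projectors without a Random Factor

In Example 4.2, where projectors fail, the solution is not isolated over $\mathbf C$. We show that this is essential.

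For analytic $F$, let $\mu(F)=\dim\mathcal O/(F_1,\dots,F_n)$ be the multiplicity, where $\mathcal O$ is the ring of holomorphic germs at $0$. It is finite exactly when the solution is isolated in $\mathbf C^n$, and it equals one exactly when the solution is regular.

We use the following standard facts [6, Chapter 5]. A holomorphic germ of finite multiplicity $\mu$ from $(\mathbf C^m,0)$ to itself takes each small value $\mu$ times near $0$, counted with multiplicities. The sum of these preimages depends holomorphically on the value.

**Theorem 5.2.** *Let $F$ be analytic with $\mu=\mu(F)<\infty$. Let $P(\cdot)$ be an analytic matrix function, possibly constant, such that $P(0)F'(0)=0$ and $\operatorname{tr}P(0)\ne0$. Then for almost every $p\in\mathbf R^n$, the mapping*

$$F_p(x)=F(x)+P(x)F'(x)p$$

*satisfies $\mu(F_p)\le\mu-1$.*

*Proof.* The germ $(x,p)\mapsto(F_p(x),p)$ has multiplicity $\mu$. For small complex $(y,p)$, the equation $F_p(x)=y$ therefore has $\mu$ solutions $x^1,\dots,x^\mu$ near $0$, and their sum $s(y,p)$ is holomorphic.

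If $y$ is a regular value of $F$, implicit differentiation at $p=0$ gives

$$\frac{\partial x^j}{\partial p}=-F'(x^j)^{-1}P(x^j)F'(x^j).$$

The trace of this matrix is $-\operatorname{tr}P(x^j)$. Summing over $j$ and letting $y\to0$ through regular values, we obtain

$$\operatorname{tr}\frac{\partial s}{\partial p}(0,0)=-\mu\operatorname{tr}P(0)\ne0.$$

Hence $s(0,p)\ne0$ for some small complex $p$. For this $p$, not all $\mu$ zeros of $F_p$ are at the origin, so $\mu(F_p)<\mu$.

It remains to pass to almost every real $p$. Let $\mathfrak m$ be the maximal ideal of $\mathcal O$, and let $\mathcal I_p$ be the ideal generated by the components of $F_p$. The inequality

$$\dim\mathcal O/(\mathcal I_p+\mathfrak m^\mu)<\mu \tag{5.4}$$

is a lower bound on the rank of a finite matrix whose entries are affine in $p$. It holds for one complex $p$, and hence for almost every real $p$.

Under (5.4), the chain $\mathcal I_p+\mathfrak m^j$, $j=0,\dots,\mu$, cannot decrease strictly at every step. Nakayama's lemma then gives $\mathfrak m^j\subset\mathcal I_p$ for some $j<\mu$. So the left-hand side of (5.4) equals $\mu(F_p)$. $\square$

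A projector along $\operatorname{im}F'(0)$ has trace $c\ne0$. Thus, at a solution of finite multiplicity of an analytic system, repeating the step with such projectors and a new random direction each time terminates almost surely within $\mu-1$ steps. This covers both constant projectors and the choice $P(x)=\Pi(x)$.

## 6. Concluding Remarks

For smooth systems satisfying the error bound (1.4), the second-order condition behind (1.2) can be removed by repeating the step with random parameters. Neither the number of equations nor the number of unknowns has to grow. With constant matrices, the number of steps is determined by the index to within $c-1$, and for polynomial systems it is at most $n(d-1)$.

Two limitations should be noted. First, our bounds count steps rather than arithmetic operations. Evaluating $\Phi_N$ involves derivatives of $F$ of order up to $N$, and the cost may grow rapidly with $N$. Second, the results require higher-order smoothness, so they do not apply directly to the once differentiable complementarity reformulations treated in [9].

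We do not know whether a bound polynomial in $n$ and $d$ holds at solutions of finite multiplicity when the constant matrices $P_k$ are required to be orthogonal projectors.
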